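# A RANK THEOREM FOR MULTIVALUED FUNCTIONS OF THE FORM $f(x)+K$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f$ be a differentiable mapping between Banach spaces with $f'$ continuous at $x_0$, and let $K$ be a closed convex cone. We show that the inclusions $y\in f(x)+K$ which are solvable near $x_0$ obey a common local Lipschitz error bound if and only if the Hoffman constants of the linearizations are bounded near $x_0$. The best constants agree, and the solutions can be chosen continuously. Neither surjectivity nor complemented subspaces are required. In finite dimensions we also prove that the conic constant-rank qualification CRSC implies an error bound whenever the cone is amenable. The results are applied to Pareto optimization.

## 1. Introduction

The classical rank theorem deals with a smooth mapping whose derivative need not be onto. If the rank is constant near $x_0$, the mapping is open onto its local image and has a right inverse there. Robinson [20], [21] extended the inverse-function theorem to multivalued functions
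$$F(x):=f(x)+K,$$
assuming that the convex process $F'(x_0)h:=f'(x_0)h+K$ is onto. Here we obtain the corresponding extension of the rank theorem, together with its converse.

Throughout, $X$ and $Y$ are real Banach spaces, $K\subset Y$ is a nonempty closed convex cone, and $f$ is a Fréchet differentiable function from an open set $H\subset X$ into $Y$. Since dimensions cannot be counted in this setting, we replace the rank by a number.

**Definition.** For a bounded linear operator $A:X\to Y$, let $m(A)$ be the least $\mu\ge0$ such that
$$\inf\{\|h\| \mid v\in Ah+K\}\le \mu\, d(v,K)\qquad\text{for all } v\in AX+K. \tag{1}$$
Put $m(A)=\infty$ if there is no such $\mu$. We say that $F$ satisfies the *rank condition* at $x_0$ if $m(f'(x))$ is bounded on a neighborhood of $x_0$.

Suppose $f'$ is continuous at $x_0$. Our main result, Theorem 2, says that the rank condition holds if and only if there are a number $\lambda$ and a neighborhood $U$ of $x_0$ with
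$$d(x,F^{-1}(y))\le\lambda\, d(y,F(x))\qquad\text{for all }x\in U,\ y\in F(U). \tag{2}$$
The infimum of such $\lambda$ is the upper limit of $m(f'(x))$ at $x_0$. For every larger $\lambda$, a solution within the distance given by (2) can be chosen continuously in $(x,y)$.

The earlier results known to us cover three special situations.

- When $F'(x_0)$ is onto, (2) is Robinson's stability theorem [21], and continuous right inverses were studied by Dontchev [8].
- When $K=\{0\}$, rank theorems in Banach spaces assume that the kernel and range of $f'(x_0)$ are complemented; see [16]. An and Neeb [1] dispense with complements, but require $f$ to be part of a nonlinear complex whose linearization is exact.
- For finitely many scalar constraints, constant-rank conditions were introduced by Janin [13] and weakened in [18], [4] and [5], where they are shown to be sufficient for error bounds. Parametric systems are treated in [17], and Banach domains in [6].

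Theorem 2 gives one condition, necessary as well as sufficient, for all cones and all Banach spaces. In §4 we show that for ordinary nonlinear programs it is exactly the qualification RCPLD of [4]. We then consider a single right-hand side, for which a rank condition modulo a face of $K$ is enough under additional assumptions. This yields an error bound under the conic qualification CRSC of [2] for all amenable cones, including semidefinite and second-order cones. In §5 we treat Pareto problems with infinitely many objectives and constraints.

Our conclusions concern distances and continuous right inverses relative to the local range $F(U)$. We do not assert that $F$ can be linearized by changes of coordinates.

## 2. Two lemmas on approximate solutions

We write $S$ for the closed unit ball of $X$. Replacing $v$ by $v-Aw$ in (1) gives, when $m(A)<\infty$,
$$d(w,\{h\mid v\in Ah+K\})\le m(A)\,d(v,Aw+K)\qquad(w\in X,\ v\in AX+K). \tag{3}$$
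Thus $m(A)$ is the best constant in Hoffman's inequality [10] for all the consistent systems $v\in Ah+K$.

The first lemma is the usual successive approximation argument.

**Lemma 1.** *Let $g\ge0$ be continuous on an open set containing $x+rS$, and let $\lambda\geq 0$ satisfy $\lambda g(x)<r$. Suppose that for each $w\in x+rS$ and each $\eta>0$ there is a point $w'$ with*
$$\|w'-w\|\le\lambda g(w)+\eta,\qquad g(w')\le\eta .$$
*Then $d(x,g^{-1}(0))\le\lambda g(x)$.*

**Proof.** Let $\lambda g(x)<r'\le r$, and take positive numbers $\eta_n$ with $\lambda g(x)+(1+\lambda)\sum_{n\ge1}\eta_n\le r'$. Put $w_0=x$, and obtain $w_n$ from $w_{n-1}$ by the hypothesis with $\eta=\eta_n$. The first step has length at most $\lambda g(x)+\eta_1$, and $\|w_{n+1}-w_n\|\le\lambda\eta_n+\eta_{n+1}$ for $n\ge1$. Hence the sequence stays in $x+r'S$ and converges to a zero of $g$. ∎

Without surjectivity one cannot start a Newton or contraction iteration at $x$, because the linearized inclusion there may have no solution. Instead we begin at a solution, possibly far from $x$, and draw it toward $x$. Every linear inclusion encountered is then consistent by construction.

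The tool is Ekeland's principle [9], whose use for error bounds goes back to Ioffe [11]. It states that if $\varphi$ is continuous and bounded below on a closed set $\Omega\subset X$, then for each $z_0\in\Omega$ and $\sigma>0$ there is a $z\in\Omega$ with $\varphi(z)\le\varphi(z_0)$ and $\varphi(w)\ge\varphi(z)-\sigma\|w-z\|$ for all $w\in\Omega$.

**Lemma 2.** *Let $\Omega:=x+rS\subset H$, $\mu\ge0$ and $0\le\beta<1$. Suppose that for every $z\in\Omega$,*
$$m(f'(z))\le\mu,\qquad \mu\, d\big(f(x)-f(z)-f'(z)(x-z),K\big)\le\beta\|x-z\|. \tag{4}$$
*If $y\in F(\Omega)$, then for each $\eta>0$ there is a $z\in\Omega$ with*
$$\|z-x\|\le\mu(1-\beta)^{-1}d(y,F(x))+\eta,\qquad d(y,F(z))\le\eta .$$

**Proof.** Put $g(w):=d(y,F(w))=d(y-f(w),K)$. Fix $N\ge1$ and let
$$\varphi(w):=\|w-x\|+Ng(w).$$
Since $g$ vanishes somewhere in $\Omega$, Ekeland's principle gives $z\in\Omega$ with $\varphi(z)\le r$ and
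$$\varphi(w)\ge\varphi(z)-N^{-1}\|w-z\|\qquad(w\in\Omega). \tag{5}$$
In particular $g(z)\le r/N$. Write $y-f(z)=k+e$, where $k\in K$ and $\|e\|\le g(z)+N^{-2}$.

Let $A:=f'(z)$ and $v:=A(z-x)+k$. Then $v\in AX+K$, and
$$v=[y-f(x)]+[f(x)-f(z)-A(x-z)]-e .$$
The function $d(\cdot,K)$ is subadditive. By (1) and (4) we can therefore write $v=Ah+k'$, with $k'\in K$ and
$$\|h\|\le\mu g(x)+\beta\|z-x\|+\mu\|e\|+N^{-1}. \tag{6}$$

We claim that
$$\|z-x\|\le\|h\|+(2r+1)/N. \tag{7}$$
This is clear unless $\|h\|<\|z-x\|$. In that case $x+h\in\Omega$. Put $u:=x+h-z$, so that $\|u\|\le2r$. For $0\le t\le1$ we have $z+tu\in\Omega$ and
$$\|z+tu-x\|\le(1-t)\|z-x\|+t\|h\|.$$
Also $Au=k-k'$, whence $y-f(z)-Au=k'+e$. The convex function $t\mapsto d(y-f(z)-tAu,K)$ thus equals $g(z)$ at $0$ and is at most $g(z)+N^{-2}$ at $1$. It follows that
$$g(z+tu)\le g(z)+tN^{-2}+o(t).$$
Insert $w=z+tu$ in (5), divide by $t$, and let $t\downarrow0$. The result is
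$$-2r/N\le\|h\|-\|z-x\|+1/N,$$
which is (7).

Combining (6) and (7), we obtain
$$(1-\beta)\|z-x\|\le\mu g(x)+(\mu+2)(r+1)/N .$$
Since $g(z)\le r/N$, any sufficiently large $N$ gives the assertion. ∎

## 3. Generalization of the rank theorem

We begin with an estimate on a ball of specified size.

**Theorem 1.** *Let $a>0$, $\mu\ge0$ and $0\le\beta<1$. Suppose that $x_0+7aS\subset H$ and that (4) holds for all $x,z$ in this ball. Then (2) holds with $U=x_0+aS$ and $\lambda=\mu/(1-\beta)$.*

**Proof.** Let $x\in U$ and $y\in F(z_0)$, where $z_0\in U$, and put $g(w):=d(y,F(w))$. Since $\|x-z_0\|\le2a$, we may assume $\lambda g(x)<2a$. For $w\in x+2aS$, the ball $w+4aS$ contains $z_0$ and lies in $x_0+7aS$. Lemma 2, applied to that ball, verifies the hypothesis of Lemma 1 with $r=2a$. ∎

The conclusion involves only $a$, $\mu$ and $\beta$. It therefore holds uniformly over any family of functions $f$ sharing these constants.

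**Theorem 2.** *Let $f'$ be continuous at $x_0\in H$, and put*
$$m_0:=\lim_{r\downarrow0}\ \sup\{m(f'(x))\mid x\in x_0+rS\}\in[0,\infty].$$
*For $0<\lambda<\infty$, each of the following statements implies the next.*

(a) *$\lambda>m_0$.*

(b) *There are a neighborhood $U\subset H$ of $x_0$ and a continuous function $s:U\times F(U)\to H$ such that*
$$y\in F(s(x,y)),\qquad\|s(x,y)-x\|\le\lambda\,d(y,F(x)).$$

(c) *The bound (2) holds on some neighborhood $U\subset H$ of $x_0$.*

(d) *$\lambda\ge m_0$.*

*In particular, the rank condition is necessary and sufficient for (b), and for (c), to hold with some $\lambda$.*

**Proof.** Assume (a), and choose $m_0<\mu<\nu<\lambda$. Take $\varepsilon>0$ so small that
$$2\varepsilon\nu<1,\qquad \frac{\mu}{1-2\varepsilon\mu}<\nu,\qquad\frac{\nu}{1-2\varepsilon\nu}\le\lambda .$$
Let $A:=f'(x_0)$. Choose $a>0$ so that $x_0+7aS\subset H$, with $m(f'(z))\le\mu$ and $\|f'(z)-A\|\le\varepsilon$ on this ball. By the mean-value theorem,
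$$\|f(x)-f(z)-A(x-z)\|\le\varepsilon\|x-z\| \tag{8}$$
there. Hence Theorem 1 applies with $\beta=2\varepsilon\mu$.

Put $V:=x_0+aS$, $g(x,y):=d(y,F(x))$, and
$$D:=\{(x,y)\in V\times F(V)\mid \nu g(x,y)\le a\}.$$
At a point of $D$ where $g>0$, consider the convex set of all $h\in X$ with
$$\|h\|<\nu g(x,y),\qquad d(y-f(x)-Ah,K)<\varepsilon\nu g(x,y). \tag{9}$$
This set is nonempty. Indeed, Theorem 1 provides $w\in F^{-1}(y)$ with $\|w-x\|<\nu g(x,y)$, and by (8) we may take $h=w-x$.

A vector satisfying (9) at one point does so at all nearby points. A partition of unity on the metric space $D\cap\{g>0\}$ therefore gives a continuous solution $h(x,y)$ of (9). Setting $h=0$ where $g=0$ extends it continuously to $D$. By (8) and (9),
$$g(x+h(x,y),y)\le2\varepsilon\nu\, g(x,y).$$

Now let $U:=x_0+bS$, where $0<b\le a/2$ and $2b\lambda(\|A\|+\varepsilon)\le a/2$. For $(x,y)\in U\times F(U)$ we have $g(x,y)\le2b(\|A\|+\varepsilon)$, so $\lambda g(x,y)\le a/2$. Define
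$$s_0(x,y):=x,\qquad s_{n+1}(x,y):=s_n(x,y)+h(s_n(x,y),y).$$
By induction, $g(s_n,y)\le(2\varepsilon\nu)^ng(x,y)$, $\|s_n-x\|\le\lambda g(x,y)$, and $(s_n,y)\in D$. The continuous functions $s_n$ converge uniformly, and their limit satisfies (b).

Clearly (b) implies (c). Assume (c), with $U$ open. Fix $x\in U$, and now let $A:=f'(x)$. Given $v=Ah+k$ with $k\in K$, put
$$y_t:=f(x+th)+tk=f(x)+tv+o(t).$$
For small $t>0$ we have $y_t\in F(U)$ and $d(y_t,F(x))=t\,d(v,K)+o(t)$. By (2) there are vectors $h_t$ with $y_t\in F(x+th_t)$ and $\|h_t\|\le\lambda d(v,K)+o(1)$. These vectors are bounded, so Fréchet differentiability gives $d(v-Ah_t,K)\to0$. Thus for each $v\in AX+K$ and $\eta>0$ there is an $h'$ with
$$\|h'\|\le\lambda d(v,K)+\eta,\qquad d(v-Ah',K)\le\eta. \tag{10}$$
This applies also to $v-Aw$, for any $w\in X$. Lemma 1, used at the origin for the function $w\mapsto d(v-Aw,K)$, now gives $m(A)\le\lambda$. Since $x\in U$ was arbitrary, (d) follows. ∎

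When $f$ is continuously differentiable, finiteness of the constants already gives the rank condition at most points.

**Corollary 1.** *If $f'$ is continuous on $H$ and $m(f'(x))<\infty$ for each $x\in H$, then the rank condition holds on a dense open subset of $H$.*

**Proof.** Suppose $A_n\to A$ in norm and $m(A_n)\le\lambda$. Given $v=Ah+k$, apply (1) to $A_n$ and $A_nh+k$. For large $n$ this yields (10), so $m(A)\le\lambda$ as above. The sets $\{x\in H\mid m(f'(x))\le j\}$, $j=1,2,\dots$, are therefore closed in $H$. They cover $H$, and by Baire's theorem the union of their interiors is dense. ∎

Consider next the case $K=\{0\}$. Then $m(A)$ is finite exactly when $A$ has closed range. In Euclidean spaces, $1/m(A)$ is the least nonzero singular value of $A\ne0$. So if $f'$ is continuous at $x_0$, the rank condition there says precisely that $f'$ has constant rank near $x_0$. In general Banach spaces we recover the familiar consequences of constant rank without any complements.

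**Corollary 2.** *Let $K=\{0\}$, let $f'$ be continuous at $x_0$, and let the rank condition hold there. Then $x_0$ has an open neighborhood $U$ with the following properties.*

(a) *For $x\in U$, the contingent cone to $f^{-1}(f(x))$ at $x$ is $\ker f'(x)$, and the contingent cone to $f(U)$ at $f(x)$ is $f'(x)X$.*

(b) *Let $\phi$ be a differentiable mapping of $H$ into a Banach space, with bounded derivative and with $\ker f'(x)\subset\ker\phi'(x)$ for all $x$. Then $\phi=\psi\circ f$ on $U$ for a Lipschitz mapping $\psi$ defined on $f(U)$.*

**Proof.** Take $a,\mu,\beta$ as in the proof of Theorem 2, and let $U$ be the interior of $x_0+aS$.

If $f'(x)h=0$, then by (2) the point $x+th$ is within $o(t)$ of $f^{-1}(f(x))$. If $y_n\in f(U)$ and $(y_n-f(x))/t_n\to v$ with $t_n\downarrow0$, then (2) gives $y_n=f(x+t_nh_n)$ with $h_n$ bounded. Hence $f'(x)h_n\to v$, and $v$ lies in the closed subspace $f'(x)X$. The reverse inclusions in (a) are immediate.

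For (b), let $\|\phi'\|\le L$, and consider $f_\tau:=(f,\tau\phi)$ with the sum norm on the product space. The assumption on kernels gives $m(f_\tau'(x))\le\mu$ on $x_0+7aS$. For small $\tau>0$, Theorem 1 applies to $f_\tau$ with $\beta+2\tau L\mu$ in place of $\beta$. Since $\phi$ is constant on the level sets of $f_\tau$, we obtain for $x,z\in U$
$$\|\phi(x)-\phi(z)\|\le\frac{L\mu}{1-\beta-2\tau L\mu}\big(\|f(x)-f(z)\|+\tau\|\phi(x)-\phi(z)\|\big).$$
Letting $\tau\downarrow0$ proves (b). ∎

Symmetry can reduce the rank condition to a condition at one point. For example, let $c$ belong to a unital Banach algebra, and put $f(x)=xcx^{-1}$ for invertible $x$. Then $f'(x)h=x[f'(1)(x^{-1}h)]x^{-1}$, so
$$m(f'(x))\le\|x\|^2\|x^{-1}\|\,m(f'(1)).$$
Thus the rank condition holds at $1$ exactly when $h\mapsto hc-ch$ has closed range.

Finally we compare $m(f'(x))$ with the norm $\|F'(x)^{-1}\|$ of [19], [20], which is defined by (1) with $\|v\|$ in place of $d(v,K)$. The two agree whenever $f'(x)X+K$ is a subspace. For in that case $v-k$ belongs to this subspace for each $k\in K$, and a solution for $v-k$ is also a solution for $v$. In particular they agree in the surjective case.

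In general, a bound on the norm alone does not give (2). Take $K=\mathbf R^3_+$ and the familiar cusp
$$f(x)=(x_2,\ -x_2-x_1^3,\ x_1).$$
If $v\in f'(x)h+K$ has a solution, then $h=(v_3,v_1)$ is one, so $\|F'(x)^{-1}\|\le1$ everywhere. Yet $F^{-1}(0)=\{0\}$, while $d(0,F(-t,0))=t^3$ for $t>0$.

## 4. Constant-rank constraint qualifications

We write $K^*:=\{u\in Y^*\mid\langle u,k\rangle\ge0\text{ for all }k\in K\}$.

First let $X=\mathbf R^n$ and $K=\mathbf R_+^I\times\{0\}\subset\mathbf R^{I\cup E}$, with Euclidean norms. The finite sets $I$ and $E$ index the active inequalities and the equations of a nonlinear program. Put $a_i(x):=\nabla f_i(x)$, and choose $B\subset E$ so that $\{a_i(x_0)\}_{i\in B}$ is a basis for the span of $\{a_i(x_0)\}_{i\in E}$. The *relaxed constant positive linear dependence* condition (RCPLD) of [4] requires the following for all $x$ near $x_0$.

(i) The family $\{a_i(x)\}_{i\in E}$ has rank $|B|$.

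(ii) If $J\subset I$ and $\sum_{i\in B\cup J}p_ia_i(x_0)=0$ for some $p\ne0$ which is nonnegative on $J$, then $\{a_i(x)\}_{i\in B\cup J}$ is linearly dependent.

Error bounds under this condition are known [4], [17]. Theorem 2 shows that for the uniform bound (2) the condition cannot be weakened.

**Theorem 3.** *In this setting, let $f'$ be continuous at $x_0$. Then (2) holds for some $\lambda$ and some neighborhood $U$ of $x_0$ if and only if RCPLD holds at $x_0$.*

**Proof.** By Theorem 2 it suffices to show that RCPLD is equivalent to the rank condition.

Assume RCPLD. We use Carathéodory's lemma as in [4]. Let $x$ be near $x_0$, let $v\in f'(x)X+K$, and suppose that the solution $h$ of least norm is nonzero. By (i) the equations outside $B$ are redundant. Hence
$$-h/\|h\|=\sum_{i\in B\cup J}p_ia_i(x),$$
where the inequalities in $J$ are active at $h$ and $p\ge0$ on $J$. We may take the vectors in this sum to be independent. Extending $p$ by zero, we have $p\in K^*$ and
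$$\|h\|=-\langle p,v\rangle\le\|p\|\,d(v,K).$$
If these vectors $p$ were unbounded along a sequence $x_k\to x_0$, we could fix $J$ along a subsequence, normalize, and pass to a limit contradicting (ii). This proves the rank condition.

Conversely, suppose $m(f'(x))\le\mu$ near $x_0$. Given $J\subset I$ and $h\in X$, put $v_i:=\langle a_i(x),h\rangle$ for $i\in E\cup J$, and $v_i:=|\langle a_i(x),h\rangle|$ otherwise. By (1) there is an $h'$ with
$$\langle a_i(x),h'\rangle=v_i\ \ (i\in E),\qquad\langle a_i(x),h'\rangle\le v_i\ \ (i\in J),\qquad\|h'\|\le\mu\|(v_i)_{i\in E\cup J}\|.$$
For $J=\emptyset$ this bounds the nonzero singular values of the Jacobian of the equations away from zero, which proves (i). The $a_i(x)$, $i\in E$, are then combinations of those with $i\in B$, with coefficients bounded near $x_0$.

If (ii) fails, there are $J$ and $p$ as in (ii), and points $x_k\to x_0$ at which $\{a_i(x_k)\}_{i\in B\cup J}$ is independent. Choose $h_k$ with $\langle a_i(x_k),h_k\rangle=-p_i$ on $B\cup J$. The corresponding $h_k'$ are bounded and satisfy
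$$\Big\langle\sum_{i\in B\cup J}p_ia_i(x_k),\,h_k'\Big\rangle\le-\|p\|^2 .$$
The left side tends to zero, a contradiction. ∎

For curved cones, uniformity over all attainable right-hand sides is a strong requirement. Let $K=\{v\in\mathbf R^3\mid v_1\ge\|(v_2,v_3)\|\}$ and $Ah=(0,0,h)$. The inclusion $(1,1,0)\in Ah+K$ has only the solution $0$, while its residual is $O(h^2)$. Hence $m(A)=\infty$. To treat a single right-hand side in such cases, we apply Theorem 2 in a quotient space.

**Theorem 4.** *Let $X$ and $Y$ be Banach spaces, let $f(x_0)=0$, let $f'$ be continuous at $x_0$, and put $A:=f'(x_0)$. Let $M\subset Y$ be a closed subspace, with quotient map $Q:Y\to Y/M$, and put $\Phi:=K\cap M$. Suppose that, for some $\kappa>0$,*

(a) *$d(v,\Phi)\le\kappa\, d(v,K)$ for all $v\in M$;*

(b) *$M\subset AX+\Phi$;*

(c) *$\|Qv\|\le\kappa\,d(Qv,QK)$ for all $v\in AX$;*

(d) *$Qf$ satisfies the rank condition at $x_0$, with the cone $\{0\}$.*

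*Then there is a $\lambda$ such that, for all $x$ near $x_0$,*
$$d(x,F^{-1}(0))\le d\big(x,f^{-1}(-\Phi)\big)\le\lambda\,d(0,F(x)).$$

**Proof.** Only the second inequality needs proof. Put $g(x):=d(-f(x),K)$. By (d) and Theorem 2 there is a $\lambda_1$ such that each $x$ near $x_0$ admits a point $x'$ with
$$Qf(x')=0,\qquad\|x'-x\|\le\lambda_1\|Qf(x)\|.$$
Let $0<\varepsilon\le1$ satisfy $(1+\kappa)\lambda_1\varepsilon\le\frac12$, and work in a ball about $x_0$ on which (8) holds. The constants $c_j$ below do not depend on $\varepsilon$ or $x$.

By (8), $\|Qf(x)-QA(x-x')\|\le\varepsilon\lambda_1\|Qf(x)\|$. Applying (c) to $A(x'-x)$ gives
$$\|Qf(x)\|\le\kappa\,d(-Qf(x),QK)+(1+\kappa)\varepsilon\lambda_1\|Qf(x)\|,$$
so $\|Qf(x)\|\le2\kappa g(x)$. Consequently $\|x'-x\|\le c_1g(x)$ and $g(x')\le c_2g(x)$. Since $f(x')\in M$, condition (a) lets us write
$$-f(x')=k+e,\qquad k\in\Phi,\quad e\in M,\quad\|e\|\le c_3g(x).$$

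By (b), the closed convex process $h\mapsto Ah+\Phi$ carries the Banach space $A^{-1}(M)$ onto $M$. The inverse of such a process has finite norm [19]. Hence $e\in Ah+\Phi$ for some $h$ with $\|h\|\le c_4g(x)$. By (8), the point $x'':=x'+h$ satisfies
$$\|x''-x\|\le(c_1+c_4)g(x),\qquad g(x'')\le d(-f(x''),\Phi)\le\varepsilon c_4g(x).$$

Fix $\varepsilon$ with $\varepsilon c_4\le\frac12$. Since $g(x)\to0$ as $x\to x_0$, the step $x\mapsto x''$ can be repeated indefinitely from any $x$ sufficiently near $x_0$. The iterates converge to a point of $f^{-1}(-\Phi)$ within distance $2(c_1+c_4)g(x)$ of $x$. ∎

We shall need the following standard form of the multiplier rule.

**Lemma 3.** *Let $A:X\to Y$ be bounded and linear, and let $k_0\in K$, $\xi\in X^*$ and $c\ge0$. Suppose $\langle\xi,h\rangle\le c\,d(k_0-Ah,K)$ for all $h$. Then $\xi=A^*u$ for some $u\in K^*$ with $\langle u,k_0\rangle=0$ and $\|u\|\le c$.*

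**Proof.** The function $v\mapsto c\,d(k_0-v,K)$ is convex and continuous. By the subdifferential chain rule, $\xi=A^*u$, where $\langle u,v\rangle\le c\,d(k_0-v,K)\le c\|v\|$ for all $v$. Taking $v=k_0-k$ gives $\langle u,k_0\rangle\le\langle u,k\rangle$ for every $k\in K$, and the assertions follow. ∎

Now let $X$ and $Y$ be Euclidean spaces. The cone $K$ is *amenable* [14] if each face $\Phi$ satisfies (a) of Theorem 4, for some $\kappa$, with $M=\operatorname{span}\Phi$. Polyhedral cones, symmetric cones and their finite products are amenable [14].

Suppose $f(x_0)=0$ and $A=f'(x_0)$. Let $\Phi$ be the smallest face of $K$ containing $K\cap AX$, and let $Q$ be the quotient map for $M:=\operatorname{span}\Phi$. The condition of *constant rank of the subspace component* (CRSC) asks that $Qf'(x)$ have constant rank near $x_0$ and that $A^*K^*$ be closed. It was introduced for nonlinear programs in [5], where it is shown to give an error bound. It was extended to cones in [2], following [3], as a condition for the existence of multipliers.

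**Theorem 5.** *In this setting, let $K$ be amenable, let $f'$ be continuous at $x_0$, and let $Qf'(x)$ have constant rank near $x_0$. Then an estimate*
$$d(x,F^{-1}(0))\le\lambda\,d(0,F(x)) \tag{11}$$
*holds near $x_0$ if and only if $A^*K^*$ is closed. In particular, CRSC implies (11) for amenable cones.*

**Proof.** Suppose $A^*K^*$ is closed, and put $L:=AX$. We check the hypotheses of Theorem 4. Since $\Phi$ is a face, $\Phi=K\cap M$. Conditions (a) and (d) are assumed. By minimality of $\Phi$, its relative interior contains a point $e\in L$. Hence $M=\Phi-\mathbf R_+e$, which gives (b).

The cone $K^*+L^\perp$ is the inverse image of $A^*K^*$ under $A^*$. It is therefore closed, and so equals $(K\cap L)^*$. Thus any $p\in M^\perp$ can be written as $p_1+p_2$, with $p_1\in K^*$ and $p_2\in L^\perp$. Then $\langle p_1,e\rangle=0$, so $p_1$ vanishes on $M$.

If $v\in L$ and $Qv\in\operatorname{cl}QK$, it follows that $\langle p,v\rangle=\langle p_1,v\rangle\ge0$. Since $p\in M^\perp$ was arbitrary, $Qv=0$. The unit sphere of $QL$ therefore misses $\operatorname{cl}QK$, and compactness gives (c). Theorem 4 now yields (11).

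Conversely, apply (11) at $x_0+th$ and let $t\downarrow0$ along a suitable sequence. We obtain an $h'$ with $-Ah'\in K$ and $\|h-h'\|\le\lambda d(-Ah,K)$. Any $\xi\in\operatorname{cl}A^*K^*$ has $\langle\xi,h'\rangle\le0$, and so
$$\langle\xi,h\rangle\le\lambda\|\xi\|\,d(-Ah,K).$$
By Lemma 3, $\xi\in A^*K^*$. ∎

Amenability cannot be omitted. Suppose $K$ is *nice*, meaning that $K^*+\Phi^\perp$ is closed for every face $\Phi$. Then the inclusion map of $\operatorname{span}\Phi$ into $Y$ satisfies CRSC at the origin, and for this map (11) is just condition (a). Among nice cones, therefore, CRSC implies (11) for every $f$ exactly when $K$ is amenable. Nice cones which are not amenable are constructed in [15].

The normalization $f(x_0)=0$ does not restrict the application to semidefinite or second-order cone constraints. Near any feasible point such a constraint reduces to one at the vertex of a cone of the same kind [7], and CRSC is formulated for the reduced constraint. Since the reducing map is locally Lipschitz, (11) passes back to the original constraint.

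## 5. An application to Pareto optimization

In [20, §4] the optimality conditions are confined to finitely many constraints, to avoid questions of closure and complementarity. It is also pointed out there that an improper optimizer may lack a multiplier interior to the dual cone. The rank condition bears on both matters.

Let $X$, $Y$ and $W$ be Banach spaces, and let $P\subset W$ be a closed convex pointed cone other than $\{0\}$. Let $\theta:H\to W$ be Fréchet differentiable. Call $x$ *feasible* if $0\in F(x)$. A feasible point $x_0$ is a *local Pareto optimizer* if no feasible $x$ near $x_0$ has $\theta(x_0)-\theta(x)\in P\setminus\{0\}$. The cone $P$ is *normal* if there is a $c>0$ with $d(-q,P)\ge c\|q\|$ for all $q\in P$. This is automatic in finite dimensions.

Fix a feasible $x_0$ at which $\theta'$ and $f'$ are continuous. Put $T:=\theta'(x_0)$, $A:=f'(x_0)$ and $k_0:=-f(x_0)$. A *multiplier* is a pair $(p,u)\in P^*\times K^*$ with
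$$T^*p+A^*u=0,\qquad\langle u,f(x_0)\rangle=0 .$$

**Theorem 6.** (i) *Suppose $P$ has an interior point and $F$ satisfies the rank condition at $x_0$. If $x_0$ is a local Pareto optimizer, there is a multiplier with $p\ne0$ and $\|u\|\le m(A)\|T^*p\|$.*

(ii) *Suppose $P$ is normal and $G(x):=(\theta(x),f(x))+P\times K$ satisfies the rank condition at $x_0$. Then the following are equivalent.*

(a) *$x_0$ is a local Pareto optimizer.*

(b) *There is no $h$ with $k_0-Ah\in K$ and $-Th\in P\setminus\{0\}$.*

(c) *For each $p_0\in P^*$ there is a multiplier with $p\in p_0+P^*$.*

**Proof.** (i) Let $D:=\{h\mid k_0-Ah\in K\}$, a convex set containing $0$. For $h\in D$ we have $d(0,F(x_0+th))=o(t)$. By Theorem 2 there are feasible points $x_0+th+o(t)$. Optimality then shows that $TD$ does not meet $-\operatorname{int}P$.

Separation gives a nonzero $p\in P^*$ with $\langle p,Th\rangle\ge0$ on $D$. By (3), for every $h\in X$,
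$$-\langle T^*p,h\rangle\le\|T^*p\|\,d(h,D)\le m(A)\|T^*p\|\,d(k_0-Ah,K).$$
Lemma 3 supplies $u$.

(ii) Give $W\times Y$ the sum norm, and put
$$r(h):=d(-Th,P)+d(k_0-Ah,K).$$
Condition (b) says that $T$ vanishes on $r^{-1}(0)$. By (3), applied to the linearization of $G$, this is equivalent to the existence of a $\gamma$ with
$$\|Th\|\le\gamma\,r(h)\qquad(h\in X). \tag{12}$$

Assume (a), and let $r(h)=0$. The point $y_0:=(\theta(x_0),0)$ belongs to $G(x_0)$, and $d(y_0,G(x_0+th))=o(t)$. Theorem 2 gives feasible points $x_t=x_0+th+o(t)$ with $\theta(x_0)-\theta(x_t)\in P$. By (a) this difference is zero for small $t$, so $Th=0$. Thus (b) holds.

Assume (b), and suppose (a) fails. Then there are feasible $x_n\to x_0$ with $q_n:=\theta(x_0)-\theta(x_n)\in P\setminus\{0\}$. The point $y_n:=(\theta(x_n),0)$ lies in $G(x_n)$ and is within $\|q_n\|$ of $G(x_0)$. By Theorem 2, $y_n\in G(x_0+h_n)$ for some $h_n=O(\|q_n\|)$. Hence
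$$d(-q_n-Th_n,P)+d(k_0-Ah_n,K)=o(\|q_n\|).$$
Since $q_n\in P$, it follows that $r(h_n)=o(\|q_n\|)$, and by (12) also $Th_n=o(\|q_n\|)$. But then $d(-q_n,P)=o(\|q_n\|)$, contrary to normality. So (a) and (b) are equivalent.

If (b) holds and $p_0\in P^*$, then (12) allows us to apply Lemma 3 to $\xi=-T^*p_0$, the operator $(T,A)$ and the point $(0,k_0)\in P\times K$. We obtain
$$-T^*p_0=T^*p_1+A^*u,$$
with $p_1\in P^*$, $u\in K^*$ and $\langle u,k_0\rangle=0$. This is (c), with $p=p_0+p_1$.

Finally, assume (c) and let $r(h)=0$. For each $p_0\in P^*$, the corresponding multiplier gives
$$\langle p_0,Th\rangle\ge\langle p,Th\rangle=\langle u,k_0-Ah\rangle\ge0 .$$
Hence $Th\in P\cap-P=\{0\}$, which proves (b). ∎

Part (i) restricts only the constraints. The hypothesis of (ii) involves the objective as well, and under it the first-order conditions are both necessary and sufficient, with no convexity assumption. If $P^*$ has an interior point, (c) then places a multiplier $p$ in that interior for every local optimizer. By Hoffman's theorem, (ii) applies to all finite-dimensional linear problems with polyhedral cones. In that case it gives Isermann's theorem [12] that such problems have no improper optimizers.
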